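# What a Third Verifier Buys: Tight Bounds on Peer Prediction Beyond Pairwise Scoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer prediction can pay blockchain verifiers for costly checks when no ground truth is available. The mechanism of Zhao, Chen and Zhou scores each report against one peer at a time, so its largest reward or penalty is the same in a large committee as with two verifiers. We determine how much can be gained by scoring against several peers jointly.

We consider a single task with a known prior and conditionally i.i.d. observations of $k$ types, and we bound both rewards and penalties. We require an honest equilibrium with ex-ante participation and no profit from laziness. For all $n\ge3$ and $k\ge2$, the largest factor by which $n$ verifiers can lower the payment bound is $\Theta\big(k/(k^{1/n}-1)\big)$, with absolute constants. Thus a third verifier can save a factor of order $k^{2/3}$, and never more. An explicit game with hashed flags attains this gain under the stronger requirement of incentive alignment. In that game, pairwise scoring tolerates only an $O(k^{-2/3})$ share of malicious verifiers, while scoring in triples tolerates a constant share. For incentive alignment in general the gain can be larger, and we prove a square-root limit on it that three verifiers attain.

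## 1. Introduction

A blockchain that accepts expensive computations, such as machine learning training runs, needs someone to check them. If provers rarely cheat, a verifier can approve everything and save the cost of checking. This is the Verifier's Dilemma.

Zhao, Chen and Zhou (2024), henceforth ZCZ, address it with random *flags* placed in valid proofs. A verifier who looks for flags can predict what other verifiers will report, and is paid for predicting well. The central quantity in their analysis is the *payment bound* $K$, the largest absolute value of a payment. It bounds the stake that a verifier must post and the reward that the system must issue. If honesty has an incentive margin $\delta$, the *compactness* $\delta/K$ drives their guarantees against malicious verifiers and inaccurate priors.

ZCZ design a rule for two verifiers and average it over peers. Under this *pairwise scoring*, additional verifiers do not reduce $K$. Is anything lost?

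There is a reason to expect little loss. Conditionally i.i.d. observations that are pairwise independent are mutually independent. So if one peer is useless, any number of peers are useless. Quantitatively, however, the loss can be large, and we find its exact order. Throughout, let
$$\rho(n,k)=\frac{k}{k^{1/n}-1}.$$
Let $K_n$ be the least payment bound of an $n$-verifier mechanism in which truthful reporting is optimal, honest verification covers its expected cost, and laziness earns at most zero (Definition 1).

**Theorem 1 (Value of a committee).** *For all $n\ge3$ and $k\ge2$,*
$$\frac{\rho(n,k)}{1300}\ \le\ \sup\frac{K_2}{K_n}\ \le\ 20\,\rho(n,k).$$
*The supremum is over informative verification games with conditionally i.i.d. observations of at most $k$ types.*

The gain has order $k^{1-1/n}$ for $3\le n\le\log_2k$, and order $nk/\log k$ for larger $n$. We have not optimized the constants.

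### 1.1 Our Contribution

ZCZ require *incentive alignment* ($\delta$-IA): after every observation, honesty earns a net utility of at least $\delta$, and every other action loses at least $\delta$. Table 1 summarizes our results for this notion. There $c$ is a constant verification cost, and $\beta=\|B^{-1}\|_2$ for the belief matrix $B$.

| Quantity | Pairwise scoring | Joint scoring |
|---|---|---|
| Payment bound, hashed-flag game for $n=3$ | $\Omega(k^{2/3}(c+\delta))$ | at most $3(c+2\delta)$ |
| Tolerated share of malicious peers, same game | below $8k^{-2/3}$, for any $K$ | $1/12$, with $K\le9c$ |
| Worst-case payment bound, balanced games with invertible $B$ | $\Theta(\beta(c+\delta))$ | $\Theta((\sqrt\beta+\beta/\sqrt n)(c+\delta))$ |

*Table 1. Pairwise and joint scoring. Balanced games are defined in Section 6.2.*

There are three technical contributions.

1. **A dependence inequality.** For conditionally i.i.d. variables, the total variation dependence of one variable on $n-1$ others is at most $10\rho(n,k)$ times its dependence on one other. No assumption on the marginal law is needed (Section 4).

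2. **A matching construction.** We generate flags with a pairwise independent hash function. Two verifiers can check each other only when they inspect the same stage of the proof. A committee can check whether its flags fit a common seed (Section 5).

3. **Limits on compactness.** If any mechanism has compactness $\gamma$, even one that sees the ground truth, then two verifiers achieve $p_{\min}\gamma^2$. Here $p_{\min}$ is the smallest probability of an observation. This is tight against three verifiers. For balanced games we also find the optimal worst-case dependence of $K$ on $\beta$ and $n$ (Section 6).

## 2. Background and Related Work

Peer prediction was introduced by Miller, Resnick and Zeckhauser (2005). The feasibility theorem of ZCZ builds on the surplus extraction of Crémer and McLean (1988).

Apart from ZCZ, the closest work is that of Jurca and Faltings (2006). They minimize expected payments by linear programming and show that several reference reports can lower the cost. The idea of scoring against several peers is therefore not new. To our knowledge, the largest possible gain for bounded payments had not been determined.

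Frongillo and Witkowski (2017) optimize effort incentives in minimal peer prediction. Li, Hartline, Shan and Wu (2022) optimize bounded scoring rules against an observed state. They show that averaging separate scores can lose a factor linear in the dimension. Our Lemma 1 is an elementary estimate in their framework, and we claim no novelty for it. In our setting the predicted coordinates are conditionally i.i.d. copies of the verifier's own observation, and this constraint produces $\rho(n,k)$.

Schoenebeck and Yu (2020) use a third agent for a different purpose, strong truthfulness. Aznag et al. (2026) and Kong (2026) study how many *tasks* peer prediction needs, whereas we have one task and vary the number of peers.

Finite de Finetti theorems (Diaconis and Freedman, 1980) compare an exchangeable law with a mixture of product laws. We start from such a mixture and compare its orders of dependence. Our proof uses the truncated second-moment method (see Ingster and Suslina, 2003). Brennan et al. (2021) also use pairwise correlations to control tests on many samples. Our constructions use universal hashing (Carter and Wegman, 1979) and a complex Riesz product, a classical device of harmonic analysis.

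## 3. Basic Modeling of Verification Committees

A *verification game* has a finite state set $\Theta$ with a known prior $\pi$, and an observation set $S$. Given the state $\theta$, the observations $X_1,X_2,\dots$ are i.i.d. with a known law $P_\theta$. Their marginal law is $p=\mathbb E P_\theta$. We assume that $\pi$ and $p$ are positive.

Observing $x$ costs $c(x)\ge0$, with mean $\bar c>0$ and maximum $c_1$. A lazy verifier observes $\bot$ at cost $c(\bot)=0$. The belief matrix is $B_{xy}=\Pr(X_2=y\mid X_1=x)$.

A mechanism pays verifier $i$ an amount $R_i(Z_i,Z_{-i})$ that depends on all reports. Its payment bound is $K=\max_i\|R_i\|_\infty$. With honest peers, the expected rewards for reporting $z$ are
$$r_x(z)=\mathbb E[R_i(z,X_{-i})\mid X_i=x],\qquad r_\bot(z)=\mathbb E[R_i(z,X_{-i})].$$

**Definition 1.** A mechanism is *valid* if, for every verifier and all $x,z\in S$,
$$r_x(x)\ge r_x(z),\qquad \sum_xp(x)r_x(x)\ge\bar c,\qquad r_\bot(z)\le0 .$$
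For $\delta\ge0$, it is *$\delta$-IA* if, for every verifier, all $x\in S\cup\{\bot\}$ and all $z\in S$,
$$r_x(z)-c(x)\ \begin{cases}\ge\delta,&z=x,\\ \le-\delta,&z\ne x.\end{cases}$$

Every $\delta$-IA mechanism is valid. We write $K_n$ for the least payment bound of a valid $n$-verifier mechanism.

A *pairwise* mechanism has the form $R_i=\frac1{n-1}\sum_{j\ne i}T(Z_i,Z_j)$. It has the same expected rewards and payment bound as the two-verifier rule $T$.

Define
$$D_n=\sum_xp(x)\,\mathrm{TV}\big(\mathrm{Law}(X_2,\dots,X_n\mid X_1=x),\ \mathrm{Law}(X_2,\dots,X_n)\big).$$
Equivalently, $D_n$ is the total variation distance between $\mathrm{Law}(X_1,\dots,X_n)$ and $p\otimes\mathrm{Law}(X_2,\dots,X_n)$. It is nondecreasing in $n$, with $D_1=0$. The game is *informative* if $D_2>0$.

**Lemma 1.** *In an informative game, $\bar c/(2D_n)\le K_n\le\bar c/D_n$. Every $\delta$-IA mechanism for $n$ verifiers has $K\ge(\bar c+2\delta)/(2D_n)$.*

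The proof is in Appendix A.1.

**The dishonest type.** ZCZ also include a state "1" of prior probability zero. It alone produces the observation "1", and does so with probability at least $\kappa$. Adding this type only adds constraints, so our lower bounds on $K$ persist.

Conversely, a $\delta$-IA mechanism extends to this type with payment bound $O((K+c(1))/\kappa)$. Let $E$ be the event that some peer reports 1, and let $\kappa'=\Pr(E\mid\theta=1)\ge\kappa$. Pay the report 1 the amount $-\delta+(c(1)+2\delta)\mathbf 1_E/\kappa'$. Pay any other report $-(K+\delta)/\kappa$ on $E$, and its old reward otherwise. Since $E$ occurs only in state 1, the old constraints are unchanged, and the new ones follow by substitution. We omit this type from now on.

## 4. Theoretical Limit for Committees: From Pairwise to Joint Dependence

Lemma 1 reduces the upper bound in Theorem 1 to an inequality about mixtures.

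**Theorem 2.** *For conditionally i.i.d. variables taking at most $k$ values, where $k\ge2$, and for every $n\ge2$,*
$$D_n\le10\,\rho(n,k)\,D_2 .$$

The proof is in Appendix A.2. The quantity $2D_2$ is the entrywise $\ell_1$ norm of the covariance matrix of the random vector $P_\theta$. We use the absolute row sums of that matrix to choose a Euclidean norm in which the covariance is small in every direction. States far from $p$ in this norm are rare. The contributions of the remaining states are nearly orthogonal on average, so they largely cancel. Splitting at radius $k^{1/(2n)}-1$ balances the two effects.

In particular, every $\delta$-IA mechanism satisfies
$$K\ge\frac{\bar c+2\delta}{20\,\rho(n,k)\,D_2}.$$
Apart from $n$, the right side depends only on the inputs to the two-verifier linear program of ZCZ.

Conditioning on some of the peers gives a bound for enlarging any committee (Appendix A.3).

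**Corollary 1.** *In an informative game with at most $k$ observation types, $K_m/K_n\le42\,\rho(n-m+2,k)$ for $2\le m<n$. Adding one verifier to any committee therefore saves at most a factor $O(k^{2/3})$.*

## 5. Matching Construction via Hashed Flags

### 5.1 The Game

Fix $n\ge3$ and $k\ge256$, and let $\ell=\lfloor\log_2k\rfloor$. Choose parameters as follows.

- **Small committees, $n\le4\ell$:** let $b=\max\{2,\lceil(\ell+2)/n\rceil\}$ and $\mu=1$.
- **Large committees, $n>4\ell$:** let $b=2$ and $\mu=2\ell/n$.

Since $\ell\ge8$, we have $b\le(\ell+4)/3\le\ell/2$. Put $q=2^b$ and $U=2^{\ell-b}$.

The proof to be verified has $U$ stages, indexed by the field $\mathbb F_U$. Fix a surjective $\mathbb F_2$-linear map $L:\mathbb F_U\to\mathbb F_2^b$. The state is a uniformly random member of the linear space
$$\mathcal H=\{\,s\mapsto L(\alpha s)+\alpha_0\ :\ \alpha\in\mathbb F_U,\ \alpha_0\in\mathbb F_2^b\,\}.$$
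In state $h$, stage $s$ carries the flag $h(s)$.

A verifier pays a constant cost $c>0$ and observes a pair $(s,y)$, consisting of a random stage and a reading of its flag. The stage is drawn independently of the state. The reading is $h(s)$ with probability $\varphi_s$, and otherwise it is an independent uniform element of $\mathbb F_2^b$.

- For small committees the stage is uniform, and all stages are *clear*, meaning $\varphi_s=1$.
- For large committees, a fixed half of the stages are clear, and the others have $\varphi_s=\mu$. The stage is clear with probability $\mu$, and is uniform within its half.

There are $Uq=2^\ell$ states and equally many observations. The two sets can therefore be identified, as they are in ZCZ.

### 5.2 The Mechanism

A report $(s,y)$ *passes* if some member of $\mathcal H$ agrees both with it and with all peer reports on clear stages. This is a linear system over $\mathbb F_2$. Let $m_s$ be the probability that a truthful report on stage $s$ passes. Appendix A.4 shows that it does not depend on $y$. The mechanism pays
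$$R_i=c+\delta+\frac{2(c+2\delta)}{\mu}\big(\mathbf 1[\text{the report passes}]-m_s\big).\tag{1}$$

**Theorem 3.** *Let $n\ge3$, $k\ge256$ and $\delta\ge0$, and put $K^*=3(c+2\delta)/\mu$. In the hashed-flag game:*

1. *Mechanism (1) is $\delta$-IA, has payment bound at most $K^*$, and pays an honest verifier exactly $c+\delta$ in expectation.*
2. *Every $\delta$-IA pairwise mechanism, with any number of verifiers, has payment bound at least $K^*\rho(n,k)/1300$. For $\delta=0$ this is also a lower bound on $K_2$.*

The proof is in Appendix A.4, and Appendix A.5 completes the proof of Theorem 1. The expected payment $c+\delta$ is the least that $\delta$-IA permits, so the saving needs no extra budget.

For example, take $n=3$ and $\delta=0$. Mechanism (1) has $K\le3c$. Pairwise scoring needs $K\ge cU/2$, which is $32c$ for $k=2^{10}$ and $8192c$ for $k=2^{22}$.

**Invertibility.** ZCZ assume that $B$ is invertible, and the gap survives this assumption. Replace the square channel matrix $O=(P_\theta(x))$ by $(1-\varepsilon)O+\varepsilon I$. Its determinant is a nonzero polynomial in $\varepsilon$, so it is invertible for all small $\varepsilon>0$. The same then holds for $B=\mathrm{diag}(p)^{-1}O^\top\mathrm{diag}(\pi)O$. Expected rewards and $D_2$ are continuous in $\varepsilon$. Building (1) with a slightly larger margin therefore preserves the gap, up to an arbitrarily small loss.

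### 5.3 Byzantine Robustness

Say that a mechanism *tolerates* $f$ malicious verifiers if each verifier's $0$-IA inequalities hold whenever at most $f$ of her peers report arbitrarily and the rest are honest.

**Corollary 2.** *Let $N\ge3$ verifiers play the hashed-flag game built for $n=3$ and $k\ge256$. Averaging (1), with $\delta=c$, over all pairs of peers gives a mechanism with $K\le9c$ that tolerates every $f\le(N-1)/12$. A pairwise mechanism, whatever its payment bound, tolerates only $f<8k^{-2/3}(N-1)$.*

The proof is in Appendix A.6. This is consistent with the linear tolerance proved by ZCZ, whose constant depends on the game. Here that constant must be small for pairwise scoring, and scoring in triples makes it absolute.

## 6. Compactness Beyond Pairwise Scoring

### 6.1 A Square-Root Limit

Validity asks that verification pay off on average. Incentive alignment asks for a margin after every observation, so one hard observation can determine $K$. The possible gain then follows a different law.

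Let $\gamma_n$ be the supremum of $\delta/K$ over all $\delta>0$ and all $\delta$-IA mechanisms for $n$ verifiers. Set $\gamma_n=0$ if there are none. Define $\gamma_\infty$ in the same way for rewards $R(z,\theta)$ that use the ground truth. Taking expectations given $\theta$ shows that $\gamma_n\le\gamma_\infty$.

**Theorem 4.** *In every verification game, $\gamma_2\ge p_{\min}\gamma_\infty^2$. Conversely, for all $p_0\in(0,1/6]$ and $\varepsilon\in(0,1]$, some game with six observation types has*
$$p_{\min}=p_0,\qquad\gamma_2\le p_0\varepsilon^2,\qquad\gamma_3\ge\varepsilon/19 .$$

The proof is in Appendix A.7. Two verifiers thus achieve a positive margin whenever any mechanism does, even if $B$ is singular. Their compactness can be improved to at most $\sqrt{\gamma_2/p_{\min}}$, and in some games a third verifier attains this order.

### 6.2 Optimal Dependence on the Belief Matrix

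Let $\nu=p_{\max}/\min\{p_{\min},\pi_{\min}\}$. Call a family of games *balanced* if $\nu$ and $1/(1-p_{\max})$ are bounded. For such games, the explicit payment bound of ZCZ has order $\beta(c_1+k\delta)$.

**Theorem 5.** *Suppose that $|S|\ge2$ and $B$ is invertible. Let $\beta=\|B^{-1}\|_2$, $n\ge2$, $\delta\ge0$ and*
$$M_n=\max\Big\{\sqrt\beta,\ \frac{\beta}{\sqrt{n-1}}\Big\}.$$
*There is a $\delta$-IA mechanism for $n$ verifiers with expected payment $\bar c+\delta$ and*
$$K\le\frac{9\sqrt\nu}{1-p_{\max}}\,(c_1+2\delta)\,M_n .$$
*For every $\beta\ge1$ there is a binary game with $\|B^{-1}\|_2=\beta$, $\nu=1$, $p_{\max}=1/2$ and constant cost $c$, in which every $\delta$-IA mechanism has $K\ge(c+2\delta)M_n$.*

The proof is in Appendix A.8. For balanced games, the factor $k$ can be removed, and the linear dependence on $\beta$ is optimal for two verifiers. A committee of size about $\beta$ reduces it to $\sqrt\beta$. In the worst case, no larger committee improves that order.

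## 7. Discussion

Pairwise scoring loses nothing in the existence of mechanisms with a positive margin. It can lose polynomial factors in the payment bound and in Byzantine tolerance. Our examples are extremal, and we do not claim that existing verification protocols show gaps of this size. Three questions remain.

1. Corollary 1 is tight for $m=2$. We do not know whether a fourth verifier can save a factor of order $k^{2/3}$ over three.
2. Our lower bounds on $K$ restrict both rewards and penalties. The worst-case gain may differ if only penalties and the expected budget are bounded.
3. We make honesty an equilibrium, but we do not remove other equilibria or deter coalitions that share observations.

## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 1

Let $Y=(X_2,\dots,X_n)$, and let $d_x$ be the total variation distance between $\mathrm{Law}(Y\mid X_1=x)$ and $\mathrm{Law}(Y)$. Then $r_x(x)-r_\bot(x)\le2Kd_x$. Averaged under $p$, the left side is at least $\bar c$ for a valid mechanism and at least $\bar c+2\delta$ for a $\delta$-IA mechanism. This gives both lower bounds.

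For the upper bound, choose events $A_x$ with $\Pr(Y\in A_x\mid X_1=x)-\Pr(Y\in A_x)=d_x$. Put $t_x=\mathbf 1_{A_x}-\Pr(Y\in A_x)$, so that $|t_x|\le1$ and $\mathbb E\,t_x(Y)=0$. Let $\sigma(x)$ maximize $\mathbb E[t_z(Y)\mid X_1=x]$ over $z$. Then
$$V:=\sum_xp(x)\,\mathbb E[t_{\sigma(x)}(Y)\mid X_1=x]\ge D_n.$$
Pay $(\bar c/V)\,t_{\sigma(Z_i)}(Z_{-i})$. Truthful reporting is optimal, honesty is paid $\bar c$ on average, and every lazy report has expected reward zero. ∎

### A.2 Proof of Theorem 2

Here $\|\cdot\|_1$ and $|\cdot|$ denote the entrywise $\ell_1$ and Euclidean norms of a tensor. Let
$$u=P_\theta-p,\qquad C=\mathbb E[uu^\top],\qquad d=\|C\|_1=2D_2.$$
If $d=0$, then $u=0$ almost surely and $D_n=0$. So assume $d>0$.

**Step 1: choosing the norm.** Define a probability vector by $w(x)=\sum_y|C_{xy}|/d$. If $w(x)=0$, then $C_{xx}=0$, so $u(x)=0$ almost surely. On the support of $w$, put $v(x)=u(x)/\sqrt{w(x)}$, and let $\Sigma=\mathbb E[vv^\top]$. For every vector $z$,
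$$z^\top\Sigma z\le\sum_{x,y}|C_{xy}|\cdot\frac12\Big(\frac{z_x^2}{w(x)}+\frac{z_y^2}{w(y)}\Big)=d\,|z|^2 .$$
So all eigenvalues of $\Sigma$ lie in $[0,d]$. If $v'$ is an independent copy of $v$, then
$$\mathbb E|v|^2=\operatorname{tr}\Sigma\le kd,\qquad\mathbb E\langle v,v'\rangle^2=\operatorname{tr}\Sigma^2\le kd^2.\tag{2}$$
Also $\|u\|_1\le\min\{2,|v|\}$, where the second bound is Cauchy–Schwarz.

Since $\mathbb Eu=0$,
$$2D_n=\Big\|\mathbb E\Big[u\otimes\big(P_\theta^{\otimes(n-1)}-p^{\otimes(n-1)}\big)\Big]\Big\|_1.\tag{3}$$
Put $r=k^{1/(2n)}-1$, so that $(1+r)^n=\sqrt k$ and $r(r+2)=k^{1/n}-1$. We split the expectation in (3) along the event $G=\{|v|\le r\}$.

**Step 2: distant states.** For $t>r$,
$$\frac{\min\{2,t\}}{t^2}\le\min\Big\{\frac2{r^2},\frac1r\Big\}\le\frac4{r(r+2)},$$
as one sees by treating $r\le2$ and $r\ge2$ separately. By (2), the complement of $G$ contributes to (3) at most
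$$2\,\mathbb E\big[\min\{2,|v|\}\,\mathbf 1_{G^c}\big]\le\frac{8kd}{r(r+2)}.$$

**Step 3: nearby states.** Expand $(p+u)^{\otimes(n-1)}$. Permuting tensor factors or tensoring with $p$ preserves the $\ell_1$ norm. So $G$ contributes at most
$$\sum_{j=1}^{n-1}\binom{n-1}{j}\big\|\mathbb E[\mathbf 1_G\,u^{\otimes(j+1)}]\big\|_1 .$$
Let $G'=\{|v'|\le r\}$. Cauchy–Schwarz with the probability weights $w^{\otimes(j+1)}$ gives
$$\big\|\mathbb E[\mathbf 1_Gu^{\otimes(j+1)}]\big\|_1^2\le\big|\mathbb E[\mathbf 1_Gv^{\otimes(j+1)}]\big|^2=\mathbb E\big[\mathbf 1_G\mathbf 1_{G'}\langle v,v'\rangle^{j+1}\big]\le r^{2(j-1)}kd^2.$$
The last step uses (2) and the bound $|\langle v,v'\rangle|\le r^2$ on $G\cap G'$. The contribution of $G$ is therefore at most
$$\sqrt k\,d\,\frac{(1+r)^{n-1}}{r}=\frac{kd}{r(1+r)}\le\frac{2kd}{r(r+2)}.$$

Adding the two contributions gives $2D_n\le10kd/(k^{1/n}-1)$. ∎

### A.3 Proof of Corollary 1

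Let $W$ consist of $m-2$ peer observations, and let $Y$ consist of $j$ further ones. Given $W$, the other observations are still conditionally i.i.d. Write $D^W$ for their dependence measures. With $x$ denoting the value of $X_1$,
$$P(x,w,y)-p(x)P(w,y)=P(w)\big[P(x,y|w)-P(x|w)P(y|w)\big]+P(w,y)\big[P(x|w)-p(x)\big].$$
Taking $\ell_1$ norms gives
$$\big|D_{m-1+j}-\mathbb E D^W_{j+1}\big|\le D_{m-1}\le D_m.$$
The case $j=1$ yields $\mathbb ED_2^W\le2D_m$. Now take $j=n-m+1$ and apply Theorem 2 conditionally, noting that its proof does not require a positive marginal. Since $\rho\ge1$,
$$D_n\le D_m+20\rho(n-m+2,k)D_m\le21\rho(n-m+2,k)D_m.$$
Lemma 1 gives $K_m/K_n\le2D_n/D_m$, which completes the proof. ∎

### A.4 Proof of Theorem 3

We use two properties of $\mathcal H$. First, for $s\ne s'$ the values $h(s)$ and $h(s')$ are independent and uniform, because $L(\alpha(s-s'))$ is uniform and $\alpha_0$ is an independent uniform shift. Second, a nonzero $g\in\mathcal H$ vanishes on at most $U/q$ stages: exactly $U/q$ if $\alpha\ne0$, and none otherwise.

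**Step 1: what the peers leave undetermined.** Let $\mathcal N\subseteq\mathcal H$ consist of the functions that vanish on every clear stage drawn by the $n-1$ peers. This random subspace is independent of $(h,X_i)$. With honest peers, a report $(s,y)$ passes exactly when $y-h(s)=g(s)$ for some $g\in\mathcal N$.

Every nonzero $g$ satisfies $\Pr(g\in\mathcal N)\le1/(4U)$:

- For small committees, $U\Pr(g\in\mathcal N)\le Uq^{-(n-1)}=2^{\ell-bn}\le1/4$.
- For large committees, $g$ is nonzero on at least half of the clear stages. Hence $U\Pr(g\in\mathcal N)\le2^{\ell-2}(1-\ell/n)^{n-1}\le1/4$, because $(n-1)/n\ge\ln2$.

Let $e_s(\Delta)=\Pr(\exists g\in\mathcal N:\ g(s)=\Delta)$. Then $e_s(0)=1$. For $\Delta\ne0$, exactly $U$ members of $\mathcal H$ have $g(s)=\Delta$, so a union bound gives $e_s(\Delta)\le1/4$. The average $\bar e_s$ of $e_s$ over $\mathbb F_2^b$ is thus at most $1/q+1/4\le1/2$.

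**Step 2: incentives.** Consider the report $(s,y)$. If the verifier is lazy or observed another stage, she regards $h(s)$ as uniform, and she passes with probability $\bar e_s$. If she observed $(s,y')$, she passes with probability
$$\varphi_s\,e_s(y-y')+(1-\varphi_s)\,\bar e_s.$$
Hence $m_s=\varphi_s+(1-\varphi_s)\bar e_s$. In every nontruthful case, the passing probability is at most $m_s-\varphi_s/2\le m_s-\mu/2$.

Under (1), a truthful report therefore has expected reward $c+\delta$, and every other action has expected reward at most $-\delta$. Moreover $|R_i|\le c+\delta+2(c+2\delta)/\mu\le K^*$. This proves part 1.

**Step 3: two verifiers.** Let $\omega_s$ be the probability of stage $s$. Readings at distinct stages are independent and uniform. Two readings at the same stage $s$ are at total variation distance $(1-1/q)\varphi_s^2$ from that law. Therefore
$$D_2=\Big(1-\frac1q\Big)\sum_s\omega_s^2\varphi_s^2\le\frac{4\mu^2}{U},$$
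since $\omega_s\varphi_s\le2\mu/U$ for every $s$. For small committees the same formula gives $D_2\le1/U$.

By Lemma 1 and $Uq>k/2$, the payment bound is at least
$$\frac{(c+2\delta)U}{8\mu^2}=K^*\frac{U}{24\mu}\ge K^*\frac{k}{48\,q\mu}.$$
It remains to show that $q\mu\le26(k^{1/n}-1)$.

- For small committees, $q\le4k^{1/n}$ and $k^{1/n}\ge2^{1/4}$. So $q\le4(k^{1/n}-1)/(1-2^{-1/4})\le26(k^{1/n}-1)$.
- For large committees, $q\mu=8\ell/n\le12(\ln k)/n\le12(k^{1/n}-1)$.

Since $48\cdot26<1300$, part 2 follows. ∎

### A.5 Proof of Theorem 1

Lemma 1 and Theorem 2 give $K_2/K_n\le2D_n/D_2\le20\rho(n,k)$. For $k\ge256$, the lower bound is Theorem 3 with $\delta=0$.

For $2\le k<256$, use two observation types. The proof carries a flag with probability $1/2$. Each verifier detects a flag that is present with probability $1/n$, and there are no false detections. Then $D_2=1/(2n^2)$.

If the flag is present, some peer detects it with probability $e=1-(1-1/n)^{n-1}\ge1/2$. The events "verifier 1 detects the flag" and "some peer detects it" have covariance $e/(4n)$. Hence $D_n\ge1/(8n)$, and Lemma 1 gives
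$$K_2/K_n\ge D_n/(2D_2)\ge n/8.$$
In this range $\rho(n,k)\le nk/\ln k\le47n$, so the claim follows. ∎

### A.6 Proof of Corollary 2

Here $\mu=1$. With honest peers, the averaged rule is $c$-IA and has $K\le9c$. For a fixed own report, the two possible values of (1) differ by $6c$. At most a fraction $2f/(N-1)$ of the pairs of peers contain a malicious verifier. So these verifiers change a payment by at most $12cf/(N-1)\le c$, and $0$-IA is preserved.

Now suppose that a pairwise rule $T$ tolerates $f$ malicious verifiers, and put $\eta=f/(N-1)$. Fix $x\in S$. Let the malicious verifiers all report a minimizer of $T(x,\cdot)$ in one scenario, and a maximizer in another. Then
$$(1-\eta)r_x(x)+\eta\min_zT(x,z)\ge c,\qquad(1-\eta)r_\bot(x)+\eta\max_zT(x,z)\le0 .$$
Let $\Delta=\max_zT(x,z)-\min_zT(x,z)$ and $d_x=\mathrm{TV}(B_{x\cdot},p)$. Since $r_x(x)-r_\bot(x)\le d_x\Delta$, subtraction gives $d_x\Delta\ge c+\eta\Delta$. Hence $\eta<d_x$. Averaging over $x$ gives
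$$\eta<D_2\le1/U\le8k^{-2/3},$$
where we used $Uq>k/2$ and $q\le4k^{1/3}$. ∎

### A.7 Proof of Theorem 4

**The inequality.** Let $R(z,\theta)$ be $\delta$-IA with $\delta>0$ and payment bound $K$. Put $K'=K^2/(2\delta p_{\min})$. We construct a $(\delta/2)$-IA rule for two verifiers with payment bound at most $K'$. Its compactness is at least $p_{\min}(\delta/K)^2$, as required.

Fix a report $y$. We need a row $t=T(y,\cdot)\in[-K',K']^S$ that satisfies one linear constraint for each $x\in S\cup\{\bot\}$. By the minimax theorem, it suffices to satisfy each convex combination of the constraints separately.

Given weights $\lambda$, define
$$a(x)=\frac{\lambda_y\mathbf 1[x=y]-\lambda_x\mathbf 1[x\ne y]}{p(x)}-\lambda_\bot,\qquad V=\delta+\lambda_yc(y)-\sum_{x\ne y}\lambda_xc(x).$$
Then $|a(x)|\le1/p_{\min}$, and the combined constraint is
$$\mathbb E[a(X_1)t(X_2)]\ge V-\delta/2 .$$
If $V\le0$, take $t=0$. Otherwise let $f(\theta)=\mathbb E[a(X_1)\mid\theta]$. The same combination of the constraints on $R$ gives
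$$V\le\mathbb E[f(\theta)R(y,\theta)]\le K\sqrt{\mathbb Ef^2}.$$
Take $t=K'p_{\min}a$. By conditional independence,
$$\mathbb E[a(X_1)t(X_2)]=K'p_{\min}\,\mathbb Ef^2\ge\frac{V^2}{2\delta}\ge V-\frac\delta2 .$$

**The example.** Let $\theta$ be uniform among the sign triples with $\theta_1\theta_2\theta_3=1$. Its coordinates are pairwise independent. At a constant cost $c$, a verifier observes a stage $s\in\{1,2,3\}$ and a sign.

- Stages 1 and 2 each have probability $1/2-p_0$ and reveal $\theta_s$ exactly.
- Stage 3 has probability $2p_0$, and its sign equals $\theta_3$ with probability $(1+\varepsilon)/2$.

Thus $p_{\min}=p_0$. Observing $x=(3,+)$ moves the belief about one peer by $p_0\varepsilon^2$ in total variation. With two verifiers, $\delta$-IA therefore forces
$$2\delta\le r_x(x)-r_\bot(x)\le2Kp_0\varepsilon^2.$$
Hence $\gamma_2\le p_0\varepsilon^2$.

With three verifiers, the two peers cover stages 1 and 2 with probability $\zeta=2(1/2-p_0)^2\ge2/9$. In that event their reports determine a state $\hat\theta$. Give the report $(s,y)$ the score $t=y\hat\theta_s$ in that event, and zero otherwise.

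Let $\varphi_1=\varphi_2=1$ and $\varphi_3=\varepsilon$. The expected score is $\zeta\varphi_s$ for a truthful report, and at most zero in every other case. So the reward
$$c+\delta+\frac{c+2\delta}{\zeta\varepsilon}\,(t-\zeta\varphi_s)$$
is $\delta$-IA, with $K\le c+\delta+9(c+2\delta)/\varepsilon$. Letting $\delta\to\infty$ gives $\gamma_3\ge\varepsilon/19$. ∎

### A.8 Proof of Theorem 5

Put $N=n-1$ and $Y=(X_2,\dots,X_n)$.

**Step 1: spectral estimates.** Fix $y\in S$ and a probability vector $\lambda$ on $S\setminus\{y\}$. Let $a(y)=1/p(y)$, and let $a(x)=-\lambda_x/p(x)$ for $x\ne y$. Write $A=\max_x|a(x)|$ and $f(\theta)=\mathbb E[a(X_1)\mid\theta]$. Then
$$\mathbb E\,a(X_1)^2\ge\max\Big\{\frac1{p_{\max}},\ \frac A{\sqrt\nu}\Big\}.$$
The first bound comes from the term at $y$. So does the second if $A=a(y)$. If instead $A=|a(x)|$ with $x\ne y$, use $1/p(y)+A^2p(x)\ge2A\sqrt{p(x)/p(y)}$.

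By conditional independence, $B$ is self-adjoint and positive semidefinite on $L^2(p)$, and $\langle a,Ba\rangle=\mathbb Ef^2$. Its eigenvalues are at least $1/\beta$, because $\beta$ bounds the spectral radius of $B^{-1}$. Thus $\mathbb Ef^2\ge\mathbb E\,a(X_1)^2/\beta$. Also $\|f\|_\infty^2\le\mathbb Ef^2/\pi_{\min}$. Together these give
$$\frac{\mathbb Ef^2}{\|f\|_\infty}\ge\frac1{\sqrt{\nu\beta}},\qquad\frac{\mathbb Ef^2}{A}\ge\frac1{\sqrt\nu\,\beta}.\tag{4}$$

**Step 2: a bounded score.** Define
$$\tau=\min\Big\{\frac1{N\|f\|_\infty},\frac1{\sqrt NA}\Big\},\qquad t(Y)=\frac12\,\mathrm{Im}\prod_{j=2}^n\big(1+\mathrm i\tau a(X_j)\big).$$
Then $|t|\le\frac12(1+1/N)^{N/2}\le1$, and $\mathbb E[t\mid\theta]=\frac12\mathrm{Im}(1+\mathrm i\tau f(\theta))^N$. For $0\le z\le1/N$,
$$\mathrm{Im}(1+\mathrm iz)^N\ge\sin(N\arctan z)\ge Nz/2.$$
Here we used $\arctan z\ge\pi z/4$ and $\sin w\ge2w/\pi$ on $[0,1]$. The left side is odd in $z$, so (4) gives
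$$\mathbb E[a(X_1)t(Y)]=\mathbb E\big[f\,\mathbb E[t\mid\theta]\big]\ge\frac{N\tau}4\,\mathbb Ef^2\ge g,\qquad g:=\frac1{4\sqrt\nu\,M_n}.$$

**Step 3: the mechanism.** We have
$$\mathbb E[a(X_1)t(Y)]=\mathbb E[t\mid X_1=y]-\sum_{x\ne y}\lambda_x\mathbb E[t\mid X_1=x].$$
Since $\lambda$ was arbitrary, the minimax theorem gives a single function $t_y$ with $|t_y|\le1$ and
$$\mathbb E[t_y\mid X_1=y]-\mathbb E[t_y\mid X_1=x]\ge g\quad\text{for all }x\ne y.$$
Averaging over $x$ gives $\mathbb E[t_y\mid X_1=y]-\mathbb E\,t_y\ge(1-p_{\max})g$. Pay the report $y$ the amount
$$c(y)+\delta+\frac{c_1+2\delta}{(1-p_{\max})g}\big(t_y(Z_{-i})-\mathbb E[t_y\mid X_1=y]\big).$$
A truthful report has expected reward $c(y)+\delta$, and every other action has expected reward at most $-\delta$. The stated bound on $K$ follows from $|t_y|\le1$ and $\sqrt\nu M_n\ge1$.

**Step 4: the lower bound.** Let $\varepsilon=\beta^{-1/2}$ and let $\theta$ be a uniform sign. Each observation equals $\theta$ with probability $(1+\varepsilon)/2$, and equals $-\theta$ otherwise. Then $B$ is symmetric with eigenvalues $1$ and $\varepsilon^2$, so $\|B^{-1}\|_2=\beta$.

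The Hellinger affinity of $P_+$ and $P_-$ is $\sqrt{1-\varepsilon^2}$. Therefore
$$2D_n=\varepsilon\,\mathrm{TV}(P_+^{\otimes N},P_-^{\otimes N})\le\varepsilon\sqrt{1-(1-\varepsilon^2)^N}\le\varepsilon\min\{1,\varepsilon\sqrt N\}=\frac1{M_n}.$$
Lemma 1 now gives $K\ge(c+2\delta)M_n$. ∎
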